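\documentclass[preprint,10pt,authoryear]{elsarticle}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\let\ALP\mathbf
\newcommand{\ws}{\overset{w^*}{\rightharpoonup}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof that the Topology of Information Preserves Conditional
Independence over Polish Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two probability measures on products of Polish spaces that share a marginal can
be glued so that the remaining coordinates are conditionally independent.
\citet{bg2014} proved that the glued measure varies continuously in the weak-*
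topology when the first measure varies in Hellwig's topology of information and
the second in the weak-* topology. We give a short proof of this theorem under
the same hypotheses. It consists of one triangle inequality and two textbook
facts, whose proofs are included. It uses no compactness argument, no gluing
lemma and no transport estimate.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Let $\ALP A$, $\ALP B$ and $\ALP C$ be Polish spaces. Take probability measures
$\mu$ on $\ALP A\times\ALP B$ and $\nu$ on $\ALP A\times\ALP C$ with the same
marginal on $\ALP A$, and form
\[
\varphi(\mu,\nu)(da,db,dc)=\mu(db|a)\,\nu(da,dc).
\]
Under this measure, $b$ and $c$ are conditionally independent given $a$. Does
$\varphi(\mu,\nu)$ depend continuously on $\mu$ and $\nu$?

The question comes from decision problems. If $a$ is an observation, $b$ an
unobserved state and $c$ an action, then conditional independence says that the
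action uses nothing beyond the observation. Existence and stability arguments
need this constraint to survive a passage to the limit, and under weak-*
convergence it may not. \citet{hellwig1996} therefore introduced the topology of
information, which keeps track of the joint law of $a$ and $\mu(\cdot|a)$. The
main theorem of \citet{bg2014} states that $\varphi$ is continuous into the
weak-* topology when $\mu$ carries the topology of information and $\nu$ the
weak-* topology.

Our purpose is to give a simpler proof of that theorem. Testing against products
$f(a,c)g(b)$ reduces the conditional measure to a real-valued function, the
conditional expectation of $g(b)$ given $a$. If this function were fixed and
continuous, weak-* convergence of the second argument would finish the proof. We
therefore replace it by a fixed continuous function $v$. The key observation is
that the error of this replacement is the integral of
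$|\int g\,d\zeta-v(a)|$ against the joint law of $a$ and $\zeta=\mu(\cdot|a)$.
The error is thus continuous in the topology of information \emph{by
definition}, and a function $v$ that is good for the limit is eventually good
for the whole sequence.

\subsection{Previous Work}
\citet{jordan1977} preserved informational constraints in the limit by assuming
that conditional distributions are continuous, and \citet{hellwig1996} designed
his topology to dispense with this assumption. \citet[Theorem 4.5]{bg2014}
proved the continuity of $\varphi$, crediting Hellwig with proposing the
statement, and used it to repair the proof of Hellwig's Lemma 4. They lift the
problem to a space with a measure-valued coordinate, argue there by compactness
and uniqueness, and then descend. \citet[Theorem 4.1]{eder2019} gave another
proof of the middle step, valid for Wasserstein distances, through a modulus of
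continuity for measures. His result is used by \citet{bbbe2020} and
\citet{pammer2022} to compare adapted topologies. These two proofs are the
closest earlier work, and we return to them in Subsection \ref{sub:relation}.

Direct arguments are known under other hypotheses. \citet{lauritzen2024} shows
that conditional independence is closed in total variation. \citet{bsgm2026}
show that it is weak-* closed when the conditional distributions are
equicontinuous. \citet[Appendix B]{amy2025} give further sufficient conditions,
one being that a conditional law stays fixed, and also use the density of
continuous functions in $L^1$.

Our tools are classical. Approximation by continuous functions under a fixed
marginal is a standard device in the theory of stable convergence
\citep{jm1981}. Comparing functions on varying measure spaces through a common
approximant is the idea behind the strong convergence of \citet{ks2003}. The
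reduction to product test functions is in \citet[Proposition 3.4.6]{ek1986}. Our
contribution is to notice that the definition of the topology of information
supplies exactly the estimate that these tools need.

\subsection{Outline of the Paper}
Section \ref{sec:prelim} collects the background, and Section \ref{sec:toi}
defines the topology of information. Section \ref{sec:main} proves the theorem
and compares the proof with earlier ones. Section \ref{sec:conclusion}
concludes. The two appendices prove the textbook facts.

\subsection{Notation}
Boldface letters $\ALP A,\ALP B,\ALP C,\ALP X,\ALP Y$ denote Polish spaces. We
write $C_b(\ALP X)$ for the bounded continuous real functions on $\ALP X$ and
$\wp(\ALP X)$ for the Borel probability measures. The weak-* topology is the
coarsest one in which $\lambda\mapsto\int f\,d\lambda$ is continuous for each
$f\in C_b(\ALP X)$. It makes $\wp(\ALP X)$ a Polish space $\wp_w(\ALP X)$, in
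which convergence is written $\ws$. Superscripts indicate marginals, as in
$\mu^{\ALP A}$. Sequences are indexed by $n\ge1$, and their limits carry the
index $0$.

\section{Preliminaries}\label{sec:prelim}
Each $\mu\in\wp(\ALP A\times\ALP B)$ has a regular conditional distribution.
This is a Borel map $a\mapsto\mu(\cdot|a)$ from $\ALP A$ to $\wp_w(\ALP B)$,
unique up to $\mu^{\ALP A}$-null sets, with
$\mu(da,db)=\mu(db|a)\mu^{\ALP A}(da)$.

We also use two basic facts from \citet[Theorems 1.1 and 2.1]{bill1999}. The
first is regularity: for a Borel probability measure on a metric space, the
measure of a Borel set is the supremum of the measures of its closed subsets.
The second is the portmanteau theorem: $\lambda_n\ws\lambda_0$ if and only if
$\liminf_n\lambda_n(O)\ge\lambda_0(O)$ for every open set $O$.

\subsection{Conditional Independence}
A measure $\lambda\in\wp(\ALP A\times\ALP B\times\ALP C)$ has the
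\emph{conditional independence property} if $\lambda(db|a,c)=\lambda(db|a)$
almost surely. A pair
$(\mu,\nu)\in\wp(\ALP A\times\ALP B)\times\wp(\ALP A\times\ALP C)$ is
\emph{consistent} if $\mu^{\ALP A}=\nu^{\ALP A}$. For such a pair,
$\varphi(\mu,\nu)$ is the probability measure determined by
\begin{equation}\label{eq:phi}
\varphi(\mu,\nu)(A\times B\times C)=\int_{A\times C}\mu(B|a)\,\nu(da,dc)
\end{equation}
for Borel sets $A,B,C$. By consistency, it does not depend on the version of
$\mu(\cdot|a)$.

\section{The Topology of Information}\label{sec:toi}
\subsection{Motivation}
The following variant of Example 2 of \citet{bg2014} shows why weak-*
convergence is not enough.

\begin{example}\label{ex:coin}
Let $\ALP A=[0,1]$ and $\ALP B=\ALP C=\{0,1\}$, and put
\[
\lambda_n=\tfrac12\delta_{(0,0,0)}+\tfrac12\delta_{(1/n,1,1)},\qquad
\lambda_0=\tfrac12\delta_{(0,0,0)}+\tfrac12\delta_{(0,1,1)}.
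\]
Then $\lambda_n\ws\lambda_0$. For $n\ge1$, the value of $a$ determines $b$, so
$\lambda_n$ has the conditional independence property. Under $\lambda_0$, the
value of $a$ is constant and $b=c$ is a fair coin, so the property fails.
\hfill$\Box$
\end{example}

\subsection{Definition of the Topology}
For $\mu\in\wp(\ALP A\times\ALP B)$, let $\psi(\mu)$ be the image of
$\mu^{\ALP A}$ under $a\mapsto(a,\mu(\cdot|a))$.

\begin{definition}[\citet{hellwig1996}]
The \emph{topology of information} is the coarsest topology on
$\wp(\ALP A\times\ALP B)$ for which $\psi$ is continuous as a map into
$\wp_w(\ALP A\times\wp_w(\ALP B))$. The resulting space is denoted by
$\wp_I(\ALP A\times\ALP B)$.
\end{definition}

This topology is induced by pulling back a metric along $\psi$, so continuity
can be checked on sequences. Written out, $\mu_n\to\mu_0$ in
$\wp_I(\ALP A\times\ALP B)$ means that
\begin{equation}\label{eq:info}
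\int H\big(a,\mu_n(\cdot|a)\big)\,\mu_n^{\ALP A}(da)\longrightarrow
\int H\big(a,\mu_0(\cdot|a)\big)\,\mu_0^{\ALP A}(da)
\qquad\text{for all }H\in C_b(\ALP A\times\wp_w(\ALP B)).
\end{equation}

\section{Limits in the Topology of Information}\label{sec:main}
\subsection{Auxiliary Results}
Here are the two textbook facts. Neither involves conditional distributions.

\begin{lemma}\label{lem:dense}
For each $\alpha\in\wp(\ALP X)$, the space $C_b(\ALP X)$ is dense in
$L^1(\alpha)$.
\end{lemma}
\begin{proof}
See \ref{app:dense}.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $\lambda_n\in\wp(\ALP X\times\ALP Y)$ for $n\ge0$. If
$\int f(x)g(y)\,d\lambda_n\to\int f(x)g(y)\,d\lambda_0$ for all continuous
$f:\ALP X\to[0,1]$ and $g:\ALP Y\to[0,1]$, then $\lambda_n\ws\lambda_0$.
\end{lemma}
\begin{proof}
See \ref{app:prod}.
\end{proof}

\subsection{Main Result}
\begin{theorem}[\citet{bg2014}]\label{thm:main}
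Let $\ALP A,\ALP B,\ALP C$ be Polish spaces, and let
$\ALP P\subset\wp_I(\ALP A\times\ALP B)\times\wp_w(\ALP A\times\ALP C)$ be any
set of consistent pairs. Then
$\varphi:\ALP P\to\wp_w(\ALP A\times\ALP B\times\ALP C)$ is continuous.
Moreover, for each $(\mu,\nu)\in\ALP P$, almost surely,
\[
\varphi(\mu,\nu)(db|a,c)=\varphi(\mu,\nu)(db|a)=\mu(db|a).
\]
\end{theorem}

\begin{proof}
Let $(\mu_n,\nu_n)\to(\mu_0,\nu_0)$ in $\ALP P$. Fix continuous functions
$f:\ALP A\times\ALP C\to[0,1]$ and $g:\ALP B\to[0,1]$. For $n\ge0$, put
\[
u_n(a)=\int g(b)\,\mu_n(db|a),\qquad
I_n=\int f(a,c)g(b)\,d\varphi(\mu_n,\nu_n)=\int fu_n\,d\nu_n .
\]
By Lemma \ref{lem:prod} with $\ALP X=\ALP A\times\ALP C$ and $\ALP Y=\ALP B$,
continuity follows once we show that $I_n\to I_0$.

Take any $v\in C_b(\ALP A)$. Since $0\le f\le1$ and
$\nu_n^{\ALP A}=\mu_n^{\ALP A}$, the triangle inequality gives
\begin{equation}\label{eq:key}
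|I_n-I_0|\le\int|u_n-v|\,d\mu_n^{\ALP A}
+\left|\int fv\,d\nu_n-\int fv\,d\nu_0\right|
+\int|u_0-v|\,d\mu_0^{\ALP A}.
\end{equation}
The middle term tends to zero because $\nu_n\ws\nu_0$. The first term tends to
the third, by \eqref{eq:info} applied to the bounded continuous function
\[
H(a,\zeta)=\left|\int g\,d\zeta-v(a)\right|.
\]
Hence $\limsup_n|I_n-I_0|\le2\int|u_0-v|\,d\mu_0^{\ALP A}$. By Lemma
\ref{lem:dense}, we can choose $v$ to make the right side as small as we like.
Thus $I_n\to I_0$.

The second assertion is read off from \eqref{eq:phi}. Taking $B=\ALP B$ shows
that the $\ALP A\times\ALP C$ marginal of $\varphi(\mu,\nu)$ is $\nu$, so
\eqref{eq:phi} says that $\mu(db|a)$ is a version of
$\varphi(\mu,\nu)(db|a,c)$. Taking $C=\ALP C$ shows that the
$\ALP A\times\ALP B$ marginal is $\mu$, so $\mu(db|a)$ is also a version of
$\varphi(\mu,\nu)(db|a)$.
\end{proof}

As in \citet{bg2014}, preservation of conditional independence follows at once.

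\begin{corollary}\label{cor:ci}
Let $\lambda_n\ws\lambda_0$ in $\wp_w(\ALP A\times\ALP B\times\ALP C)$, and
suppose that
$\lambda_n^{\ALP A\times\ALP B}\to\lambda_0^{\ALP A\times\ALP B}$ in
$\wp_I(\ALP A\times\ALP B)$. If $\lambda_n$ has the conditional independence
property for every $n\ge1$, then so does $\lambda_0$.
\end{corollary}
\begin{proof}
Conditional independence gives
$\lambda_n=\varphi(\lambda_n^{\ALP A\times\ALP B},\lambda_n^{\ALP A\times\ALP C})$
for $n\ge1$. Since
$\lambda_n^{\ALP A\times\ALP C}\ws\lambda_0^{\ALP A\times\ALP C}$, Theorem
\ref{thm:main} and the uniqueness of weak-* limits extend this identity to
$n=0$. Now apply the second assertion of the theorem.
\end{proof}

\subsection{Revisiting Example \ref{ex:coin}}
The example shows where the topology of information is needed. Let $\mu_n$ and
$\nu_n$ be the marginals of $\lambda_n$ on $\ALP A\times\ALP B$ and
$\ALP A\times\ALP C$, and take $g(b)=b$ and $v\equiv\frac12$. Then
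$u_0(0)=\frac12$, so the third term of \eqref{eq:key} vanishes. For $n\ge1$,
however, $u_n(0)=0$ and $u_n(1/n)=1$, so the first term equals $\frac12$. The
convergence of the first term to the third is the only step of the proof that
fails.

\subsection{Relation to the Earlier Proofs}\label{sub:relation}
\citet{bg2014} first glue $\psi(\mu)$ and $\nu$ into a measure on
$\ALP A\times\wp_w(\ALP B)\times\ALP C$, and then average out the middle
coordinate. To show that the gluing is continuous, they establish tightness,
extract a subsequence by Prohorov's theorem, and identify the limit by the
uniqueness part of the gluing lemma. To show that the averaging is continuous,
they use a Dynkin system argument and Prohorov's theorem once more.

\citet{eder2019} treats the gluing step by estimates on couplings. He defines a
modulus of continuity for measures and shows, using Lusin's theorem, that it
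tends to zero for measures concentrated on a graph. To reach Theorem
\ref{thm:main} from his result, one still lifts by $\psi$ and uses the
continuity of the averaging map.

The proof above never forms the lifted measure on
$\ALP A\times\wp_w(\ALP B)\times\ALP C$, so both steps disappear. The only
function that it approximates is the real-valued function $u_0$. The same
inequality also recovers the gluing step itself, as the next remark shows.

\begin{remark}
Let $(\mu_n,\nu_n)$, $n\ge0$, be consistent pairs with $\mu_n\ws\mu_0$ and
$\nu_n\ws\nu_0$. Suppose that $\mu_0$ is concentrated on the graph of a Borel
map $h:\ALP A\to\ALP B$. In the notation of the proof, $u_0=g\circ h$ almost
surely, and Jensen's inequality gives
\[
\int|u_n-v|\,d\mu_n^{\ALP A}\le\int|g(b)-v(a)|\,d\mu_n
\longrightarrow\int|g(b)-v(a)|\,d\mu_0=\int|u_0-v|\,d\mu_0^{\ALP A}.
\]
With this bound on the first term of \eqref{eq:key}, the same proof gives
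$\varphi(\mu_n,\nu_n)\ws\varphi(\mu_0,\nu_0)$. This is Lemma 4.1(3) of
\citet{bg2014}, and Theorem 4.1 of \citet{eder2019} for bounded metrics.
\hfill$\Box$
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have reproved the continuity theorem of \citet{bg2014} for arbitrary Polish
spaces from the single inequality \eqref{eq:key}. The topology of information
enters once, through the test function $|\int g\,d\zeta-v(a)|$. Its role is to
ensure that a continuous approximation of the limiting conditional expectation
also approximates the conditional expectations along the sequence.

\appendix
\section{Proof of Lemma \ref{lem:dense}}\label{app:dense}
Simple functions are dense in $L^1(\alpha)$, so by regularity it suffices to
approximate the indicator of a nonempty closed set $F$. If $d$ is a metric for
$\ALP X$, the continuous functions $\max\{0,1-k\,d(\cdot,F)\}$ decrease to this
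indicator as $k\to\infty$. By dominated convergence, they converge to it in
$L^1(\alpha)$.

\section{Proof of Lemma \ref{lem:prod}}\label{app:prod}
Let $O\subset\ALP X\times\ALP Y$ be open. By separability,
$O=\bigcup_{i\ge1}U_i\times V_i$ with $U_i$ and $V_i$ open. Choose continuous
$[0,1]$-valued functions $f_i$ and $g_i$ that are positive exactly on $U_i$ and
$V_i$, for instance the distances to the complements truncated at $1$. The
nonnegative functions
\[
w_m(x,y)=1-\prod_{i=1}^m\big(1-f_i(x)g_i(y)\big)^m
\]
increase to the indicator of $O$. Multiplying out shows that each $w_m$ is a
finite linear combination of products of the kind in the hypothesis. Therefore
\[
\liminf_n\lambda_n(O)\ge\lim_n\int w_m\,d\lambda_n=\int w_m\,d\lambda_0 .
\]
The right side increases to $\lambda_0(O)$ as $m\to\infty$, and the portmanteau
theorem gives $\lambda_n\ws\lambda_0$.

\end{document}
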